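# Monotone combination of two-sided Gaussian $p$-values at a fixed level: a dictatorship theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cauchy and harmonic mean tests are insensitive to the correlation among normal $z$-scores in the limit of small significance levels. We ask which methods have this robustness at a fixed level $\alpha$. For non-randomized tests that are monotone in two-sided $p$-values from jointly normal $z$-scores, the answer is a dictatorship theorem in the sense of Arrow. Such a test has size $\alpha$ under every correlation matrix only if it ignores all $p$-values but one.

The conclusion is stable, uniformly in the number of $p$-values. Suppose the size is close enough to $\alpha$ for all correlation matrices whose eigenvalues exceed a small constant depending only on $\alpha$. Then, under the independent null, the test agrees with a single-$p$-value test with probability close to one. Consequently, every symmetric test of this kind has a worst-case size error above a positive constant that depends only on $\alpha$. The constants are not explicit. The proof rests on a characterization of all exactly robust tests for two $p$-values, monotone or not.

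## 1 Introduction

Many tests of a global null hypothesis reject for large values of $T=\sum_{i=1}^n g(p_i)$, where $g$ is decreasing and the $p$-values have an unknown dependence structure. Guarantees for the type I error of combination tests fall into three categories. The first consists of upper bounds that hold under any dependence, such as the Bonferroni inequality and the bounds of Vovk and Wang (2020). The resulting tests are valid but can be very conservative.

The second category asks for the correct size, but only as $\alpha\to0$ with $n$ fixed. The Cauchy test (Liu and Xie, 2020) and the harmonic mean test (Wilson, 2019) are the leading examples. Fang, Chang, Park and Tseng (2021) studied regularly varying transformations of two-sided normal $p$-values. By letting a block of $z$-scores coincide, they showed that tail index one is the only choice that is neither conservative nor anti-conservative. They also noted that a $p$-value near one can cancel strong evidence in the Cauchy statistic, and that truncation removes this *large negative penalty* at no asymptotic cost. Gui, Jiang and Wang (2023) and Gui et al. (2025) extended the asymptotic theory. Chakraborty et al. (2025) characterized the harmonic mean among homogeneous tests by its asymptotic calibration under all multivariate regularly varying dependence.

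The third category concerns the size at a fixed level, where less is known. There are reasons to hope for an exactly robust method. The Cauchy test is exact under both independence and perfect correlation, and a convex combination of the ratios of two independent, identically distributed centered normal vectors is Cauchy under every covariance matrix (Pillai and Meng, 2016). The closest earlier result is due to Chen et al. (2020). They proved that exactness at those two extremes, for all levels and all $n$, singles out the Cauchy test among generalized means and the Simes test among a class of order statistic rules. Ota (2026) studies the Cauchy test at a fixed level under equicorrelation. Zhang (2026) finds the correlation matrices at which the two-sided Simes test is exact at small levels.

These results concern particular statistics or families. In a remark, Fang et al. (2021) describe an ideal bound on the size, uniform in $n$ and in the correlation matrix. Since they also count conservativeness as a lack of robustness, we are led to a two-sided question. *Which combination tests, of any functional form, have size equal or close to a fixed $\alpha$ under every correlation matrix?*

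We answer it for monotone non-randomized tests of two-sided normal $p$-values. Exact robustness forces the test to follow a single $p$-value. Approximate robustness forces it to do so with high null probability, with a tolerance that does not depend on $n$. The coinciding blocks of Fang et al. (2021) enter the proof as coalitions of voters, and the main difficulty is to rule out a negative penalty.

Several ideas are borrowed. Analytic continuation in a nuisance parameter is Linnik's method for similar tests (Linnik, 1964, 1968). The argument with a minimal decisive coalition is Arrow's (1963). The form of our stability statement is modeled on the quantitative Arrow theorems of Kalai (2002) and Mossel (2012), although we do not use their results.

Section 2 characterizes exact robustness for two $p$-values and relates it to the negative penalty. Section 3 states the dictatorship theorem and its consequences. Section 4 gives examples that mark its limits, and Section 5 is a discussion. The two theorems are proved in the Appendix.

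## 2 Exact robustness and the negative penalty

### 2.1 Setting

Let $\mathbf X=(X_1,\dots,X_n)\sim N(\mu,\Sigma)$, where $n\ge2$ and $\Sigma$ is a positive definite correlation matrix. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. We test $H_0:\mu=0$ using $p_i=2\{1-\Phi(|X_i|)\}$.

A *test* is a Borel function $\psi:[0,\infty)^n\to[0,1]$ giving the probability of rejection at $(|X_1|,\dots,|X_n|)$. Functions on an orthant are always extended to be even in each variable. We write $P_\Sigma$ and $E_\Sigma$ for the null law, and $E_\rho$ for the bivariate case with correlation $\rho$. The letter $Z$, with or without subscripts, denotes independent standard normal variables or vectors.

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. A test is *exact* if $E_\Sigma\psi=\alpha$ for every $\Sigma$. The *dictators* $d_i=1\{|X_i|>z\}=1\{p_i<\alpha\}$ are exact.

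### 2.2 All exact tests for two $p$-values

For a bounded Borel function $f$ on $[0,\infty)^2$, put

$$G_f(a,b)=Ef(a+Z_1,b+Z_2),\qquad D_f(a,b)=G_f(a,b)-G_f(a,0)-G_f(0,b)+G_f(0,0).$$

When $f$ is a test, $G_f$ is its power function under independence and $D_f$ is the interaction between the two signals.

**Theorem 1.** *The function $\rho\mapsto E_\rho f$ is constant on $(-1,1)$ if and only if*

$$\int_0^\infty D_f(t,c/t)\,\frac{dt}{t}=0\qquad\text{for every }c>0.\tag{1}$$

The function $G_f$ is even in each variable and has bounded derivatives of all orders. Hence

$$|D_f(a,b)|\le C\min(1,a^2)\min(1,b^2),\tag{2}$$

and the integral in (1) converges absolutely.

Theorem 1 says that the interaction must average to zero along every hyperbola $ab=c$. A test that detects either strong signal alone gains nothing from having both, so its interaction is negative along most of a distant hyperbola. This gives the following bound.

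**Corollary 1.** *Let $\psi$ be any exact test, with $n\ge2$. Let $\ell_i$ be the lower limit, as $t\to\infty$, of its power when $\Sigma=I$, $\mu_i=t$ and all other means are zero. Then $\ell_i+\ell_j\le1+\alpha$ for $i\ne j$.*

*Proof.* Take $(i,j)=(1,2)$ and $f(x,y)=E\psi(x,y,Z_3,\dots,Z_n)$, which satisfies (1). If $\ell_1+\ell_2>1+\alpha$, there are $\kappa,M>0$ with $D_f\le-\kappa$ on $[M,\infty)^2$. The range $M\le t\le c/M$ contributes at most $-\kappa\log(c/M^2)$ to (1). By (2), the rest is bounded in $c$. Letting $c\to\infty$ gives a contradiction. ∎

Choosing between $d_i$ and $d_j$ by a coin toss attains the bound. Thus exact robustness requires a negative penalty, in that arbitrarily small $p$-values must sometimes be overruled. The penalty of the Cauchy test is too mild, since that test has $\ell_i=1$ for all $i$.

## 3 Fixed-level properties of monotone methods

### 3.1 The dictatorship theorem

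We impose two conditions.

**(M1)** The test is *monotone*: $\psi$ is nondecreasing in each $|X_i|$.

**(M2)** The test is *non-randomized*: $\psi$ takes only the values 0 and 1.

They hold for every test $1\{\sum_i w_i\,g(p_i)>t\}$ with nonincreasing $g$ and nonnegative weights. This includes the Box–Cox, Cauchy, truncated Cauchy and Fisher methods. They also hold for the minimum $p$-value and Simes tests. No symmetry, smoothness or tail condition is assumed.

For $0<\tau\le1$, let $\mathcal C(\tau)$ be the set of $n\times n$ correlation matrices with smallest eigenvalue at least $\tau$. Define the *calibration error*

$$e_\tau(\psi)=\sup_{\Sigma\in\mathcal C(\tau)}|E_\Sigma\psi-\alpha|.$$

**Theorem 2.** *For each $\alpha\in(0,1)$ there is $\tau_0=\tau_0(\alpha)\in(0,1/2]$ with the following property. For every $\tau\in(0,\tau_0]$ and $\delta>0$ there is $\varepsilon=\varepsilon(\alpha,\tau,\delta)>0$ such that, for every $n\ge2$, any test satisfying (M1), (M2) and $e_\tau(\psi)\le\varepsilon$ has an index $i$ with*

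$$\sup_{\Sigma\in\mathcal C(2\tau)}P_\Sigma(\psi\ne d_i)\le\delta.$$

Neither $\tau_0$ nor $\varepsilon$ depends on $n$, and the hypothesis involves no singular matrix. Two different dictators disagree with probability $2\alpha(1-\alpha)$ under independence. So the index $i$ is unique when $\delta<\alpha(1-\alpha)$.

**Corollary 2.** *If a test satisfying (M1) and (M2) has size $\alpha$ on a set of correlation matrices of positive Lebesgue measure, it equals a dictator almost everywhere. If $F$ is a nondecreasing Borel function and $F(p_1,\dots,p_n)$ is uniform under $H_0$ for every $\Sigma$, then $F=p_i$ almost everywhere for some $i$.*

*Proof.* The size is real analytic on the convex set of positive definite correlation matrices, so the test is exact. Theorem 2 gives $\min_iP_I(\psi\ne d_i)=0$.

For the second claim, $\{F<\alpha\}=\{p_{i(\alpha)}<\alpha\}$ almost everywhere for each rational $\alpha\in(0,1)$. These sets are nested, which forces $i(\alpha)$ to be constant. ∎

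The Pillai–Meng identity therefore has no nontrivial monotone analogue for two-sided $p$-values. Theorem 2 also characterizes robustness in the limit, with $\alpha$ fixed and $n$ allowed to vary arbitrarily.

**Corollary 3.** *Let $\psi_k$ be tests of $n_k\ge2$ $p$-values that satisfy (M1) and (M2). The following are equivalent.*

1. *$e_\tau(\psi_k)\to0$ for every $\tau\in(0,1]$.*
2. *There are indices $i_k$ such that $\sup_{\Sigma\in\mathcal C(\tau)}P_\Sigma(\psi_k\ne d_{i_k})\to0$ for every $\tau\in(0,1]$.*

*Proof.* The second statement implies the first because dictators are exact. For the converse, let $i_k$ minimize $P_I(\psi_k\ne d_i)$. By uniqueness, $i_k$ is eventually the index given by Theorem 2, for each $\tau\le\tau_0$ and each small $\delta$. ∎

### 3.2 Consequences for heavy-tailed methods

**Corollary 4.** *For each $\alpha\in(0,1)$ there is $\varepsilon_0(\alpha)>0$ such that $e_{\tau_0}(\psi)>\varepsilon_0(\alpha)$ for every $n\ge2$ and every permutation-symmetric test satisfying (M1) and (M2).*

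*Proof.* Take $\varepsilon_0=\varepsilon(\alpha,\tau_0,\alpha(1-\alpha)/2)$. A symmetric test cannot have a unique index in Theorem 2. ∎

In particular, the calibration error of $\sum_i g(p_i)$ cannot be made arbitrarily small, even if the nonincreasing transformation and the critical value are both tuned to $n$ and $\alpha$. This is consistent with the asymptotic theory, because $\varepsilon_0$ depends on $\alpha$.

*Remark.* Theorem 2 also restricts power. For $\Sigma\in\mathcal C(2\tau)$, the Cauchy–Schwarz inequality applied to the likelihood ratio shows that the powers of $\psi$ and $d_i$ at $\mu$ differ by at most

$$\sqrt\delta\,\exp(\mu^\top\Sigma^{-1}\mu/2).$$

So a nearly exact test satisfying (M1) and (M2) has power near $\alpha$ against signals of bounded strength that miss coordinate $i$.

## 4 Examples

The first three examples show that the assumptions cannot simply be dropped. The last limits the conclusion.

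*Randomization.* The test $n^{-1}\sum_i d_i$ is exact, monotone and symmetric.

*Non-monotone tests.* Let $n=2$ and let $S$ be a Borel set symmetric in $(p_1,p_2)$. Use $d_1$ on $S$ and $d_2$ off $S$. The pair is exchangeable under every null law, so this non-randomized test is exact.

*One-sided $p$-values.* Stouffer's test at level $1/2$ rejects when $\sum_iX_i>0$. It has size $1/2$ under every $\Sigma$.

*Strong signals.* Reject when $p_1<\alpha$ or $\min_jp_j<\varepsilon/n$. This test satisfies (M1) and (M2), and its size always lies in $[\alpha,\alpha+\varepsilon]$. It detects every sufficiently strong signal. Hence the agreement in Theorem 2 cannot hold uniformly over all alternatives.

## 5 Discussion

We have studied robustness to normal dependence without letting the level tend to zero. First, Theorem 1 describes all exact tests for two $p$-values and shows that they need a severe negative penalty. Second, Theorem 2 shows that robust monotone non-randomized tests are essentially dictators, uniformly in $n$. Third, Corollary 4 shows that some size error is unavoidable for every symmetric method of this kind.

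The constants $\tau_0$ and $\varepsilon$ come from compactness. We have no numerical values for them, and we do not claim that the unavoidable error is large enough to matter in applications. Finding the best $\varepsilon_0(0.05)$ is a natural next step. We also leave open whether Theorem 2 holds for every $\tau\le1/2$, and whether it has a one-sided version for $\alpha\ne1/2$.

## Appendix: Technical arguments

The constant $C$ may change from line to line and may depend on the function under study.

### A.1 Proof of Theorem 1

Put $f_0(x,y)=f(x,y)-Ef(x,Z_2)-Ef(Z_1,y)+E_0f$. Then $G_{f_0}=D_f$ and $E_\rho f_0=E_\rho f-E_0f$.

For a complex symmetric $2\times2$ matrix $S$ with positive definite real part, let $\phi_S$ be the complex Gaussian density with Fourier transform $\exp(-\xi^\top S\xi/2)$. It is integrable, $\phi_S*\phi_{S'}=\phi_{S+S'}$, and $m(S)=\int f_0\,\phi_S$ is holomorphic in $S$.

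Let $J$ be the matrix with zeros on the diagonal and ones off it. The function $\rho\mapsto m(I+\rho J)$ is holomorphic on $|\operatorname{Re}\rho|<1$ and equals $E_\rho f_0$ for real $\rho$. By the identity theorem, $E_\rho f$ is constant if and only if

$$m(I+\mathrm iJ/u)=0\qquad\text{for all real }u\ne0.\tag{3}$$

For $s\ge0$ and real $c$, define

$$q_s(c)=\int_0^\infty D_f(t,c/t)\,e^{-s(t^2+c^2/t^2)/2}\,\frac{dt}t.$$

By (2), $|q_s(c)|\le C(1+\log^+|c|)$ uniformly in $s$, and $q_0$ is continuous and even with $q_0(0)=0$. Dominated convergence gives $q_s\to q_0$ as tempered distributions when $s\downarrow0$.

For $s>0$, take $S=(sI-\mathrm iuJ)^{-1}=(sI+\mathrm iuJ)/(s^2+u^2)$. Then

$$\phi_S(a,b)=\frac{\sqrt{s^2+u^2}}{2\pi}\,e^{-s(a^2+b^2)/2+\mathrm iuab},\qquad\int D_f\,\phi_S=m(I+S).$$

Substituting $c=ab$ and using evenness, we get

$$\int_{\mathbb R}e^{\mathrm iuc}q_s(c)\,dc=\frac{\pi}{\sqrt{s^2+u^2}}\,m(I+S).$$

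As $s\downarrow0$, the right side converges to $\pi|u|^{-1}m(I+\mathrm iJ/u)$, locally uniformly in $u\ne0$. This limit is therefore the Fourier transform of $q_0$ away from the origin.

Thus (3) holds exactly when that transform is supported at the origin, that is, when $q_0$ is a polynomial. Since $q_0$ grows at most logarithmically and vanishes at zero, this is equivalent to $q_0\equiv0$, which is (1). ∎

### A.2 Monotone functions of two variables

We first prove five lemmas for Theorem 2. The first two concern an acceptance probability $A:[0,\infty)^2\to[0,1]$ under the following conditions.

**(B1)** $A$ is nonincreasing in each variable, and $E_\rho A=1-\alpha$ for all $|\rho|<1$.

**(B2)** For each $x$, either $A(x,\cdot)\equiv1$ or $A(x,y)=O(e^{-y})$ as $y\to\infty$.

A nonincreasing function with values in $\{0,1\}$ always satisfies (B2). Define

$$v=\sup\{x:A(x,\cdot)\equiv1\},\qquad h(y)=\lim_{x\to\infty}A(x,y),\qquad R(x,y)=A(x,y)-1\{x<v\}-h(y),$$

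with $\sup\emptyset=0$. Since $\alpha>0$, $v$ is finite. We have $R=-h(y)\le0$ for $x<v$, and $R\ge0$ for $x\ge v$.

**Lemma 1.** *Under (B1) and (B2), $R$ is Lebesgue integrable on $[0,\infty)^2$, and*

$$\iint R(x,y)\phi(x)\phi(y)\,dx\,dy=0,\qquad\iint R(x,y)\,dx\,dy=0.\tag{4}$$

*Proof.* Condition (B2) at $x=v+1$ and monotonicity give $h(y)\le Ce^{-y}$, $|R|\le C(e^{-x}+e^{-y})$ and $R^-\le Ce^{-x-y}$. Write $G=G_R$ and $D=D_R$. For $a,b\ge0$ it follows that

$$|G(a,b)|\le C(e^{-a}+e^{-b}),\qquad G_{R^-}(a,b)\le Ce^{-a-b}.\tag{5}$$

Also $R(x,y)\to0$ as $x\to\infty$, and as $y\to\infty$ when $x\ne v$. So $G\to0$ when either argument tends to infinity with the other fixed.

The functions $R$ and $A$ differ by functions of one variable, so $E_\rho R$ is constant and Theorem 1 applies. Put $H(t)=G(t,0)+G(0,t)$. For $c>1$, splitting (1) at $t=1$ and $t=c$ gives

$$0=\int_0^1\{D(t,c/t)+D(c/t,t)\}\frac{dt}t+\int_1^{\sqrt c}\{G(t,c/t)+G(c/t,t)\}\frac{dt}t-\int_1^cH(t)\frac{dt}t+G(0,0)\log c.$$

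Let $c\to\infty$. By (2) and dominated convergence, the first term tends to $\int_0^1\{2G(0,0)-H(t)\}\,dt/t$. By (5) and dominated convergence, the second tends to zero. The third is $o(\log c)$. Hence $G(0,0)=0$, which is the first identity in (4). The same display now shows that

$$\int_0^cH(t)\,\frac{dt}t\to0.\tag{6}$$

Both $G(t,0)$ and $G(0,t)$ are $O(t^2)$ near zero, and by (5) both are at least $-Ce^{-t}$. Together with (6), this makes each of them absolutely integrable against $dt/t$. We may therefore separate the terms of (1) and obtain

$$\int_0^\infty G(t,c/t)\frac{dt}t=\int_0^\infty H(t)\frac{dt}t=0\qquad(c>0).$$

By (5), $G_{R^+}$ and $G_{R^-}$ thus have the same finite integral along each hyperbola. Integrate over $c>0$. By Tonelli's theorem, they have the same Lebesgue integral over the quadrant. Gaussian smoothing preserves this integral for even functions, so $\iint R^+=\iint R^-<\infty$. ∎

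Let $\omega(v)=\int_0^1e^{v^2(1-u^2)/2}\,du$, so that $\int_0^v\phi=v\phi(v)\omega(v)$. This function is increasing and exceeds one for $v>0$. Fix $\theta=\theta(\alpha)<1$ with $\theta\,\omega(z/2)>1$.

**Lemma 2.** *Assume (B1) and (B2).*

*(i) If $A$ takes values in $\{0,1\}$, then $A=1\{x<z\}$ a.e. or $A=1\{y<z\}$ a.e.*

*(ii) If $v\ge z/2$ and $\int_0^\infty h\phi\ge\theta\phi(0)\int_0^\infty h$, then $A=1\{x<z\}$ a.e.*

*Proof.* (i) Here $h=1\{y<v'\}$ a.e. for some finite $v'$. Up to null sets, $R^-$ is the indicator of $[0,v)\times[0,v')$, and $R^+$ vanishes outside $[v,\infty)\times[v',\infty)$. Therefore

$$R(x,y)\{\phi(x)\phi(y)-\phi(v)\phi(v')\}$$

is negative almost everywhere on $\{R\ne0\}$. By (4) its integral is zero, so $R=0$ a.e. Hence $vv'=0$ and $A=1\{x<v\}+1\{y<v'\}$ a.e. Condition (B1) identifies the nonzero threshold as $z$.

(ii) Let $N=\iint R^+=\iint R^-=v\int h$. By (4) and the assumption on $h$,

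$$\theta\,\omega(v)\,\phi(v)\phi(0)N\le\iint R^-\phi(x)\phi(y)=\iint R^+\phi(x)\phi(y)\le\phi(v)\phi(0)N.$$

Since $\theta\omega(v)>1$, we get $N=0$. So $h=0$ and $R=0$ a.e., and (B1) gives $v=z$. ∎

We use Helly's selection theorem in the following form. Any sequence of nonincreasing functions $A_k:[0,\infty)^2\to[0,1]$ has a subsequence converging at all positive rational points, say to $A^*$. Its *Helly limit* is

$$A(x,y)=\sup\{A^*(x',y'):x'>x,\ y'>y\}.$$

This function is nonincreasing. Along the subsequence, $A\le\liminf A_k$ everywhere, and $A_k\to A$ at every interior continuity point of $A$, hence almost everywhere.

### A.3 Decisive coalitions

The next lemma is a standard threshold argument, combining a Russo-type formula (Russo, 1981) with the inequality of Efron and Stein (1981). Absolute values of vectors are taken coordinatewise.

**Lemma 3.** *Let $B\subset[0,\infty)^m$ be a Borel set with nonincreasing indicator, and let $a(t)=P(|t+Z|\in B)$. Then $a$ is nonincreasing on $[0,\infty)^m$. For $t\in[1,\infty)^m$ and $s\ge0$,*

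$$a(t+s\mathbf 1)\{1-a(t)\}\le e^{-s/3}a(t).$$

*Proof.* Given all coordinates except the $j$th, the conditional probability of $B$ is $Q_j=P(|t_j+Z_j|\le b)$ for some $b\in[0,\infty]$. For $0<b<\infty$ and $t_j\ge0$,

$$-\partial Q_j/\partial t_j=\phi(b-t_j)(1-e^{-2bt_j})\ge0.$$

This proves monotonicity. Now let $t_j\ge1$, and recall that $1-\Phi(u)\le\sqrt{\pi/2}\,\phi(u)$ for $u\ge0$.

If $b\ge t_j$, then $1-Q_j\le\sqrt{2\pi}\,\phi(b-t_j)$ and $1-e^{-2bt_j}\ge1-e^{-2}>\sqrt{2\pi}/3$.

If $b<t_j$, put $u=\min(2b,\sqrt{\pi/2})$. Then $Q_j\le u\,\phi(b-t_j)$ and $1-e^{-2bt_j}\ge1-e^{-u}\ge u/2$.

In both cases $-\partial Q_j/\partial t_j\ge Q_j(1-Q_j)/3$, and this is trivial for $b\in\{0,\infty\}$. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected one-coordinate conditional variances. Hence

$$-\sum_j\frac{\partial a}{\partial t_j}\ge\frac13\sum_jE\{Q_j(1-Q_j)\}\ge\frac13a(1-a).$$

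If $a$ is identically 0 or 1, there is nothing to prove. Otherwise $0<a<1$, and moving from $t$ to $t+s\mathbf 1$ multiplies the odds $a/(1-a)$ by at most $e^{-s/3}$. This implies the claim. ∎

**Lemma 4.** *Let $\mathrm{Maj}$ be the test that rejects when at least two of three $p$-values are below $\alpha$. There is a correlation matrix $\Gamma$ with $E_\Gamma\mathrm{Maj}\ne\alpha$.*

*Proof.* Under independence the size is $3\alpha^2-2\alpha^3$, which differs from $\alpha$ unless $\alpha=1/2$.

For $\alpha=1/2$, put $s_l=\operatorname{sign}(|X_l|-z)$. The size is $1/2-E(s_1s_2s_3)/4$. Take $X_l=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_l$. In terms of orthonormal Hermite polynomials,

$$E(s_l\mid Z_0)=\sum_{j\ge1}c_{2j}\,\rho^j H_{2j}(Z_0),$$

where $|c_{2j}|\le1$ and $c_2>0$. Hypercontractivity gives $\|H_{2j}\|_3\le2^j$. By conditional independence, $E(s_1s_2s_3)=c_2^3\rho^3EH_2(Z_0)^3+O(\rho^4)$, which is positive for small $\rho>0$. ∎

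From now on, $\psi$ satisfies (M1) and (M2), $0<\tau<1$, $\sigma=\sqrt\tau$ and $\lambda=\sqrt{1-\tau}$. Define

$$\bar A(y)=P\{\psi(\lambda y+\sigma Z)=0\},\qquad y\in\mathbb R^n.$$

By Lemma 3, $\bar A$ is nonincreasing in each $|y_j|$. Let $Y$ be any centered normal vector with unit variances, possibly singular and independent of $Z$. The correlation matrix of $\lambda Y+\sigma Z$ lies in $\mathcal C(\tau)$, so

$$|E\bar A(Y)-(1-\alpha)|\le e_\tau(\psi).\tag{7}$$

For $T\subset\{1,\dots,n\}$, let $\bar A_T(x,y)=\bar A(x\mathbf 1_T+y\mathbf 1_{T^c})$. For $0<\eta<z$, call $T$ *$\eta$-decisive* if

$$\bar A_T(z+\eta,\eta)\le\eta\qquad\text{and}\qquad\bar A_T(z-\eta,1/\eta)\ge1-\eta.$$

**Lemma 5.** *For each $\eta\in(0,z)$ there is $\varepsilon_1=\varepsilon_1(\alpha,\eta)>0$, independent of $n$, such that some singleton is $\eta$-decisive whenever $\tau\le\varepsilon_1$ and $e_\tau(\psi)\le\varepsilon_1$.*

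*Proof.* Decisiveness is preserved when $\eta$ increases, so we may take $\eta<1/2$ as small as we like.

*Step 1: if $\varepsilon_1$ is small, then for every $T$, either $T$ or $T^c$ is $\eta$-decisive.* Otherwise there are tests $\psi_k$, numbers $\tau_k\to0$ with $e_{\tau_k}(\psi_k)\to0$, and sets $T_k$ for which this fails. Let $A_k$ be the corresponding functions $\bar A_{T_k}$, and pass to a Helly limit $A$. By (7) and dominated convergence, $A$ satisfies (B1).

Since $\lambda_k/\sigma_k\to\infty$, Lemma 3 gives

$$A^*(x+s,y+s)\{1-A^*(x,y)\}=0$$

for positive rational $x,y,s$. Suppose $A(x,y)>0$ at some point. Then $A^*(x',y')>0$ for some rational $x'>x$ and $y'>y$. So $A^*(x'-s,y'-s)=1$ for small rational $s>0$, and hence $A(x,y)=1$. Thus $A$ takes values in $\{0,1\}$.

By Lemma 2(i), after exchanging $T_k$ and $T_k^c$ if necessary, $A_k\to1\{x<z\}$ a.e. Choose one point of convergence in $(z,z+\eta)\times(0,\eta)$ and one in $(z-\eta,z)\times(1/\eta,\infty)$. By monotonicity, $T_k$ is eventually $\eta$-decisive, a contradiction.

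*Step 2: a minimal decisive set is a singleton.* Take also $\varepsilon_1\le\eta$. By monotonicity the empty set is not $\eta$-decisive, so the full set is. Let $T$ be a minimal $\eta$-decisive set. Suppose it splits into two nonempty parts $T_1,T_2$, and put $T_3=T^c$.

Neither $T_1$ nor $T_2$ is decisive, so their complements are. Thus the union of any two of $T_1,T_2,T_3$ is $\eta$-decisive. By monotonicity,

$$\Big|1-\bar A\Big(\sum_{l=1}^3y_l\mathbf 1_{T_l}\Big)-\mathrm{Maj}(y)\Big|\le\eta$$

whenever every $|y_l|$ lies in $K_\eta=[\eta,1/\eta]\setminus(z-\eta,z+\eta)$. With $\Gamma$ from Lemma 4, (7) gives

$$|E_\Gamma\mathrm{Maj}-\alpha|\le2\eta+3P(|Z_1|\notin K_\eta).$$

This is false once $\eta$ is small in terms of $\alpha$. ∎

### A.4 Proof of Theorem 2

Lemma 5 controls the test when the other $z$-scores are clustered around a common value. To reach a general $\Sigma$, we must exclude a negative penalty from the many $p$-values that are then close to one.

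*Step 1: choice of constants.* The following choices depend only on $\alpha$. Choose $y_0>0$ and $L\ge1$ with

$$e^{-y_0^2/2}\ge\theta\{1+2/(Ly_0)\}.\tag{8}$$

Choose $0<\eta<\min(y_0,z,1/2)$ with $2\eta\le P(z/2\le|Z_1|<z)$. Finally, choose $\tau_0\le\min\{\varepsilon_1(\alpha,\eta),1/2\}$ so small that $\lambda/\sigma\ge\max(1/y_0,3L)$ for all $\tau\le\tau_0$.

Fix $\tau\le\tau_0$ and $\delta>0$, and suppose that no $\varepsilon$ works. Then there are tests $\psi_k$ with $e_\tau(\psi_k)\to0$ for which the conclusion fails. By Lemma 5 we may relabel the coordinates so that $\{1\}$ is $\eta$-decisive for all large $k$. Define

$$A_k(x,y)=P\{\psi_k(x,\lambda y\mathbf 1+\sigma Z)=0\},$$

where $x$ occupies the first coordinate and $Z$ has one entry for each of the others. These functions are nonincreasing. Pass to a Helly limit $A$.

*Step 2: $A$ satisfies (B1) and (B2).* Let $(X,Y)$ be standard bivariate normal with correlation $\rho$, independent of $Z$. The covariance matrix of $(X,\lambda Y\mathbf 1+\sigma Z)$ is a positive semidefinite matrix of rank one plus $\operatorname{diag}(1-\rho^2,\tau,\dots,\tau)$. For $|\rho|\le\lambda$ it lies in $\mathcal C(\tau)$, so $E_\rho A=1-\alpha$. Analyticity in $\rho$ extends this to $|\rho|<1$, which gives (B1).

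By Lemma 3 and the choice of $\tau_0$, each $A_k$ satisfies

$$A(x,y)\{1-A(x,y')\}\le e^{-L(y-y')}A(x,y')\qquad(y\ge y'\ge y_0).\tag{9}$$

Taking limits at rational points, and then letting those points decrease, shows that $A$ satisfies (9) too. If $A(x,\cdot)\not\equiv1$, then $A(x,y')<1$ for some $y'\ge y_0$. Since $L\ge1$, (9) gives (B2).

*Step 3: $A=1\{x<z\}$ almost everywhere.* Decisiveness of $\{1\}$ gives

$$EA_k(\lambda(z+\eta)+\sigma Z_0,\eta)\le\eta.$$

Since $h(\eta)\le A(x,\eta)\le\liminf A_k(x,\eta)$ for all $x$, Fatou's lemma yields $h(\eta)\le\eta$. Hence $h(y_0)\le1/2$ and

$$Eh(|Z_1|)\le P(|Z_1|\le\eta)+\eta\le2\eta.$$

The first identity in (4) reads $1-\alpha=P(|Z_1|<v)+Eh(|Z_1|)$. By the choice of $\eta$, this gives $v\ge z/2$.

Letting $x\to\infty$ in (9) with $y'=y_0$ gives $h(y)\le2h(y_0)e^{-L(y-y_0)}$ for $y\ge y_0$. Since $h$ is nonincreasing,

$$\int_{y_0}^\infty h\le\frac{2h(y_0)}L\le\frac2{Ly_0}\int_0^{y_0}h.$$

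Together with (8), this shows that

$$\int_0^\infty h\phi\ge\phi(y_0)\int_0^{y_0}h\ge\theta\phi(0)\int_0^\infty h.$$

Lemma 2(ii) now gives $A=1\{x<z\}$ a.e. By monotonicity,

$$A_k(x,y)\to0\qquad\text{for all }x>z,\ y>0.\tag{10}$$

*Step 4: transfer to $\mathcal C(2\tau)$.* Let $\Sigma\in\mathcal C(2\tau)$. Under $P_\Sigma$, the vector $\mathbf X_{-1}$ of all coordinates but the first has the law of $M+\sqrt2\,\sigma Z$, with $M$ independent of $Z$. By the first part of Lemma 3, $|\mathbf X_{-1}|$ is stochastically larger than $|\sqrt2\,\sigma Z|$.

Put $t=\lambda\sigma/2$. The density ratio of $|t+\sigma Z_1|$ to $|\sqrt2\,\sigma Z_1|$ at $u\ge0$ is proportional to

$$\cosh(tu/\sigma^2)\,e^{-u^2/(4\sigma^2)}.$$

Its logarithmic derivative is at most $u\{t^2/\sigma^4-1/(2\sigma^2)\}\le0$. By independence of the coordinates, $|\sqrt2\,\sigma Z|$ is therefore stochastically larger than $|t\mathbf 1+\sigma Z|$. Using (M1), we obtain for every $x>z$ that

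$$P_\Sigma(\psi_k=0,\ d_1=1)\le P(z<|Z_1|<x)+P_\Sigma\{\psi_k(x,\mathbf X_{-1})=0\}\le P(z<|Z_1|<x)+A_k(x,\sigma/2).$$

The right side does not depend on $\Sigma$. By (10), letting $k\to\infty$ and then $x\downarrow z$ shows that the left side tends to zero uniformly on $\mathcal C(2\tau)$. Finally,

$$P_\Sigma(\psi_k\ne d_1)=2P_\Sigma(\psi_k=0,\ d_1=1)+E_\Sigma\psi_k-\alpha,$$

and $|E_\Sigma\psi_k-\alpha|\le e_\tau(\psi_k)\to0$. So the conclusion of the theorem holds for large $k$ along the subsequence, a contradiction. ∎
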